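# Learning Under Targeted Data Poisoning Without a Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows the test point replaces an $\eta$ fraction of the training set. For a class of VC dimension $d$, the optimal realizable error is $\Theta(d\eta)$, and it is attained by training many models and letting them vote. We ask what can be achieved by training only once, with an unmodified empirical risk minimizer, on randomly perturbed data. We give a perturbation that does not depend on the class and achieves error
$$\mathsf{OPT}+O\Big(\sqrt{\mathsf{OPT}\cdot d\eta\,\ln(e/\mathsf{OPT})}+d\eta\ln\tfrac{e}{d\eta}\Big).$$
We also prove that no proper learner, randomized or not, improves on this bound by more than a constant factor in the worst case, at any noise level or sample size. In the realizable setting the vote is therefore worth exactly a logarithm. The best previous bound for proper learning of general VC classes was $\widetilde O(\sqrt{d\eta})$, even for realizable data.

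## 1 Introduction

A learning algorithm is usually analyzed under the assumption that its training set is independent of the point on which it is tested. Instance-targeted poisoning breaks this assumption. The attacker has one prediction in mind and edits a small part of the training set in order to spoil it. The resulting model may be accurate almost everywhere else, so generalization bounds alone offer no protection.

**Learning by partition and vote.** Hanneke, Karbasi, Mahmoody, Mehalel and Moran [17] showed that the optimal realizable error against such an attacker is $\Theta(d\eta)$. Their algorithm, Stable Partition and Vote (SPV), trains about $7\eta n$ models on disjoint parts of a sample of size $n$ and returns their majority. For classes with a finite *projection number*, the majority can be converted into one hypothesis from the class. For halfspaces this gives error $O(d^3\eta)$.

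The vote appears essential. A single random voter trained on $m$ examples has error about $d/m$, and it sees a poisoned example with probability about $m\eta$. Balancing the two gives only $\sqrt{d\eta}$. This leads to our question.

> *Can the defense be moved from the learner into the data? That is, can the sample be preprocessed so that a single run of ordinary empirical risk minimization (ERM) is nearly as robust as the vote?*

### 1.1 Our Results

The answer is positive. Our procedure picks about $1/(2\eta)$ training examples at random. For each of them it adds a random number of copies, which either all keep the label or all reverse it. It then calls ERM once. The preprocessing depends only on $n$ and $\eta$, and its coins are hidden from the adversary.

**Realizable setting.** The resulting proper learner has error $O(d\eta\ln\frac e{d\eta})$ for every class of VC dimension $d$, whatever its projection number. We prove a matching lower bound for all proper learners, valid for arbitrarily large samples.

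**Agnostic setting.** The same learner attains the bound in the abstract without knowing $\mathsf{OPT}$, and this is again optimal among proper learners. In particular its regret is always $O(\sqrt{d\eta})$, which removes the logarithmic factors from the upper bound of Chornomaz, Koren, Moran and Waknine [4]. It also adapts to the Massart and Tsybakov noise conditions.

### 1.2 Relation to Stability and Overfitting

The analysis rests on a link between stability under poisoning and the ability to fit noise. An attack can change the prediction at $x$ only if the two labels of $x$ are nearly tied in the perturbed objective. Had such an $x$ been a training point, its own random weight could have decided its label. The probability of a successful attack is therefore at most a constant times the correlation between the learned model and the injected noise. This correlation is bounded by classical uniform convergence arguments at sample size $1/\eta$.

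### 1.3 Related Work

Partitioning as a defense is due to Levine and Feizi [22], and was analyzed in the PAC model in [10, 17]. Gao, Karbasi and Mahmoody [10] obtained randomized proper learners by subsampling. Blum, Hanneke, Qian and Shao [2] did so for clean-label attacks, with a square-root rate.

The closest work is [4], which proves that the optimal agnostic regret is $\widetilde\Theta(\sqrt{d\eta})$. Its learner is proper and, following ideas from private prediction [6], runs the exponential mechanism on a cover whose size can be exponential in $d$. To our knowledge, no better guarantee for proper learning of general VC classes was known in the realizable case.

Without poisoning, proper learners are known to lose a logarithm in the realizable case (Daniely and Shalev-Shwartz [7]; Bousquet, Hanneke, Moran and Zhivotovskiy [3]). They also lose a factor $\sqrt{\ln(1/\mathsf{OPT})}$ in the agnostic case (Hanneke, Larsen and Zhivotovskiy [12]). Our realizable lower bound uses the coupon-collector argument of [3, 7]. Our attack, like that of [17], edits the occurrences of the test point.

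Perturbing an objective before minimizing it is a standard device [19]. Oracle-efficient versions add randomly weighted examples taken from a separator set [26], or from a trusted base distribution [1, 11]. Here they are taken from the poisoned sample itself, so some of the weights fall into the adversary's hands. Rosenfeld, Winston, Ravikumar and Kolter [27] flip training labels at random to obtain certificates, but they predict by a majority over the noise.

Our near-tie argument is in the spirit of the isolation lemma [25] and of covariance penalties [9]. Our noise has a convolution-equivalent tail [5]. The empirical process estimates are variants of known localized and offset bounds [23, 24, 28], and we prove the forms we need.

## 2 Preliminaries

**Notation.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. For an example $z=(x,y)$, let $\ell(h,z)=1[h(x)\ne y]$. For a distribution $D$ over examples, let $L_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$ and $\mathsf{OPT}=\inf_{h\in\mathcal H}L_D(h)$. We call $D$ *realizable* if $\mathsf{OPT}=0$. We write
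$$\delta=d\eta,\qquad \Lambda(u)=\ln(e/u).$$
The function $u\Lambda(u)$, taken to be $0$ at $0$, increases from $0$ to $1$ on $[0,1]$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions.

**Adversarial risk.** For a sample $S$ of size $n$ and $\eta\in(0,1)$, let $B_\eta(S)$ be the set of samples of size $n$ that differ from $S$ in at most $\eta n$ positions.

**Definition 2.1 ($\eta$-adversarial risk).** For a possibly randomized learner $\mathsf{Lrn}$,
$$\varepsilon^{\mathsf{Adv}}_n(\mathsf{Lrn}\mid D,\eta)=\mathop{\mathbb E}_{S\sim D^n,\,(x,y)\sim D}\ \sup_{S'\in B_\eta(S)}\Pr\big[\mathsf{Lrn}(S')(x)\ne y\big],$$
where the probability is over the learner's coins. The learner is *proper* if its output always belongs to $\mathcal H$.

**Randomness.** In this definition the adversary sees the sample and the test example, but not the coins. This is the private-randomness model of [4, 10]. The $\Omega(d\eta)$ lower bound of [17] is proved in this model.

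## 3 Realizable Setting

All our upper bounds are attained by the following learner.

> **CFM: Copy, Flip and Minimize**
>
> **Input:** A budget $\eta$ and a sample $(x_1,y_1),\dots,(x_n,y_n)$ with $n\ge1/\eta$.
>
> **Output:** A hypothesis $h\in\mathcal H$.
>
> 1. Let $k=\lfloor\eta n\rfloor$. For each $i$, independently draw $b_i\sim\mathrm{Bernoulli}(\frac1{2k})$, a uniform sign $s_i$, and an integer $V_i\ge1$ with $\Pr[V_i=v]\propto 2^{-v}v^{-2}$. Set $\xi_i=k\,s_ib_iV_i$.
> 2. If $\xi_i>0$, add $\xi_i$ copies of $(x_i,y_i)$ to the sample. If $\xi_i<0$, add $|\xi_i|$ copies of $(x_i,1-y_i)$.
> 3. Return any empirical risk minimizer over $\mathcal H$ on the enlarged sample.

In expectation, fewer than $n$ examples are added. The enlarged sample need not be realizable, so Step 3 uses an agnostic ERM oracle.

**Theorem 3.1 (Realizable case – positive result).** *Let $\mathcal H$ have VC dimension $d$, and let $d\eta\le1$ and $n\ge1/\eta$. For every realizable $D$,*
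$$\varepsilon^{\mathsf{Adv}}_n(\mathsf{CFM}\mid D,\eta)\le C\,d\eta\ln\frac e{d\eta}.$$

The proof is in Appendix A, and it covers a stronger adversary. Only the *positions* of the corrupted examples must be chosen before the noise is drawn. The adversary may then see the noise, choose the replacements, and choose the output among all hypotheses within $k$ mistakes of the minimum.

The factor $v^{-2}$ in the noise is essential to the proof. The adversary may own several nonzero weights and point them all in one direction, whereas our leave-one-out argument gives the test point only one weight. We therefore need a sum of a few weights to have, up to a constant, the same tail as a single weight. Bounded, Gaussian and Laplace noise all lack this property.

For halfspaces, Theorem 3.1 replaces the factor $d^3$ of [17] by $d\ln\frac e{d\eta}$, at the price of randomization. For general classes the logarithm is unavoidable.

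**Theorem 3.2 (Realizable case – impossibility result).** *For every $d\ge2$ there is a class $\mathcal H_d$ of VC dimension $d$ with the following property. For every $\eta\le1/d$, every $n$ and every proper learner $\mathsf{Lrn}$, some realizable $D$ satisfies*
$$\varepsilon^{\mathsf{Adv}}_n(\mathsf{Lrn}\mid D,\eta)\ge\frac1{104}\,d\eta\ln\frac e{d\eta}.$$

### 3.1 Which Classes Need the Vote

A *hollow star* [3] is a finite set of examples such that every $h\in\mathcal H$ errs on at least one of them, and each of them is the only error of some $h\in\mathcal H$ on the set.

**Proposition 3.3.** *Suppose that $\mathcal H$ has a hollow star of size $M+1\ge6$, and let $\eta=6/(M\ln M)$. For every $n$, every proper learner has adversarial risk at least $c\,\eta\ln(1/\eta)$ on some realizable distribution.*

Theorem 3.2 and Proposition 3.3 are proved in Appendix B.

Call a class *closed* if every unrealizable set of examples has a finite unrealizable subset. For closed classes, the projection number equals the supremum of the sizes of hollow stars [3]. When it is finite, the proper variant of SPV, run with the proper learner of [3], has risk $O_{\mathcal H}(\eta)$. Thus a closed VC class can be learned properly at rate $O_{\mathcal H}(\eta)$ if and only if its projection number is finite. Otherwise, the rate $O_{\mathcal H}(\eta\ln(1/\eta))$ of CFM is optimal along a sequence of budgets tending to $0$.

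## 4 Agnostic Setting

### 4.1 A Learner for Every Noise Level

Define
$$R(\tau,\delta)=\sqrt{\tau\delta\,\Lambda(\tau)}+\delta\,\Lambda(\delta).$$
This function is increasing in both arguments on $[0,1]^2$, and $R(\tau,\delta)=O(\sqrt\delta)$.

**Theorem 4.1 (Agnostic case – positive result).** *Let $\mathcal H$ have VC dimension $d$, and let $d\eta\le1$ and $n\ge1/\eta$. For every $D$,*
$$\varepsilon^{\mathsf{Adv}}_n(\mathsf{CFM}\mid D,\eta)\le\mathsf{OPT}+C\cdot R(\mathsf{OPT},d\eta).$$

The same learner has smaller regret under the standard low-noise conditions.

**Theorem 4.2 (Fast rates).** *In the setting of Theorem 4.1, suppose that $h^*\in\mathcal H$ attains $\mathsf{OPT}$, and that for some $\beta\ge1$ and $\alpha\in(0,1]$,*
$$\Pr[h(x)\ne h^*(x)]\le\beta\,(L_D(h)-\mathsf{OPT})^\alpha\qquad\text{for all }h\in\mathcal H.$$
*Then $\varepsilon^{\mathsf{Adv}}_n(\mathsf{CFM}\mid D,\eta)\le\mathsf{OPT}+O_{\alpha,\beta}\big((d\eta\ln\frac e{d\eta})^{1/(2-\alpha)}\big)$.*

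Both theorems are proved in Appendix A.

### 4.2 Ruling Out Better Proper Learners

**Theorem 4.3 (Agnostic case – impossibility result).** *Let $\mathcal H_d$ be the class of Theorem 3.2. For every $\eta\le1/d$, every $\tau\in[0,1]$, every $n$ and every proper learner $\mathsf{Lrn}$, there is a distribution $D$ with $\mathsf{OPT}\le\tau$ and*
$$\varepsilon^{\mathsf{Adv}}_n(\mathsf{Lrn}\mid D,\eta)\ge\mathsf{OPT}+c\cdot R(\tau,d\eta).$$

The proof is in Appendix C. Together with Theorem 4.1, it shows that the worst-case regret of proper learning at noise level $\tau$ is $\Theta(R(\tau,d\eta))$ for every $n\ge1/\eta$. This is the classical guarantee of ERM on $1/\eta$ clean examples.

## 5 Conclusion and Open Questions

One call to ERM on a randomly enlarged sample is a minimax optimal proper learner under targeted poisoning, at all noise levels simultaneously. Several questions remain.

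- **Halfspaces.** Is $O(d\eta)$ achievable by a proper learner? Our learner is randomized, so we also do not settle the deterministic question raised in [17].
- **The number of models.** In the realizable case one model loses a logarithm, and SPV loses nothing. Does a vote of constantly many models achieve $O(d\eta)$?
- **Weaker oracles.** Can Theorem 3.1 be obtained efficiently from an oracle that only solves realizable instances?

# Supplementary Material

## A Proofs of Theorems 3.1, 4.1 and 4.2 (Positive Results)

Replacing $\eta$ by $k/n$ changes neither the learner nor the adversary, and the claimed bounds are increasing in $\eta$. We therefore assume that $\eta=k/n$.

On a sample $S=(z_1,\dots,z_n)$, the number of mistakes of $h$ on the enlarged sample equals
$$F_S(h)=\sum_{i=1}^n(1+\xi_i)\,\ell(h,z_i)$$
plus a term that does not depend on $h$.

Let $z_1,\dots,z_{n+1}$ be i.i.d. from $D$, and let $\xi_1,\dots,\xi_{n+1}$ be independent weights drawn as in CFM. Let $\hat h$ be a minimizer of $F_S$. Let $h^+$ be a minimizer of $F^+=\sum_{i\le n+1}(1+\xi_i)\ell(\cdot,z_i)$, chosen by a rule that depends only on the function $F^+$. The correlation of $h^+$ with the noise is
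$$\kappa=-\,\mathbb E\Big[\frac1{n+1}\sum_{i=1}^{n+1}\xi_i\,\ell(h^+,z_i)\Big].$$

**Lemma A.1 (General performance of CFM).** *For every class $\mathcal H$ and every distribution $D$,*
$$\varepsilon^{\mathsf{Adv}}_n(\mathsf{CFM}\mid D,\eta)\le\mathbb E\,L_D(\hat h)+C\kappa.$$

The right-hand side involves no adversary. We first prove the lemma, and then bound its two terms for VC classes.

### A.1 From Poisoning to Noise Fitting

Let $V$ be an independent copy of $V_1$. Write $q(v)=\Pr[V=v]=c_0\,2^{-v}v^{-2}$, where $1\le c_0\le2$.

**Lemma A.2 (Several weights behave like one).** *Let $Y=\sum_{i=1}^kb_iV_i$ and $\psi(t)=\Pr[3k+kY\ge t]$. Then $\psi(t)\le C\Pr[kV>t+1]$ for all $t\in[0,\infty]$.*

*Proof.* Since $\frac1{u(v-u)}=\frac1v\big(\frac1u+\frac1{v-u}\big)$, we have
$$\sum_{u=1}^{v-1}\frac1{u^2(v-u)^2}\le\frac4{v^2}\cdot\frac{\pi^2}6\le\frac7{v^2}.$$
Hence $q*q\le14q$ pointwise, and by induction $q^{*j}\le14^{j-1}q$ for all $j\ge1$. Moreover,
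$$\mathbb E\,14^{\,b_1+\dots+b_k}=\Big(1+\frac{13}{2k}\Big)^k\le e^{6.5}.$$
Conditioning on $b_1+\dots+b_k$ gives $\Pr[Y=v]\le48\,q(v)$ for every $v\ge1$. Thus $\Pr[Y\ge u]\le48\Pr[V\ge u]$ for every real $u$, the case $u\le1$ being trivial.

Next, $q(v+1)\ge q(v)/8$, so $\Pr[V\ge u]\le8\Pr[V\ge u+1]$ for every real $u$. Therefore
$$\psi(t)\le48\Pr[V\ge t/k-3]\le48\cdot8^5\,\Pr[V\ge t/k+2]\le C\Pr[kV>t+1].\qquad\blacksquare$$

For a function $F:\mathcal H\to\mathbb R$ with finitely many values and an example $z$, define the *gap*
$$\Gamma(F,z)=\min_{h:\,\ell(h,z)=1}F(h)-\min_{h:\,\ell(h,z)=0}F(h),$$
where $\min\emptyset=\infty$. If the gap is negative, every minimizer of $F$ errs on $z$. If it is positive, none does. Writing $\operatorname{osc}(G)=\max G-\min G$, we have
$$\Gamma(F,z)\le\Gamma(F',z)+\operatorname{osc}(F-F').\tag{1}$$

**Lemma A.3 (Attacks succeed only at near ties).** *Fix $S$, $z$ and a set $A\subseteq[n]$ of $k$ positions, and let $\Gamma=\Gamma(F_S,z)$. Let $E$ be the event that there are a sample $S'$ that agrees with $S$ outside $A$, and a hypothesis $h$ with $F_{S'}(h)\le\min F_{S'}+k$, such that $h$ errs on $z$. Then, over the noise,*
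$$\Pr[E]\le\Pr[\Gamma<0]+C\Pr\big[kV>|\Gamma|+1\big].$$

*Proof.* Let $F_0$ be obtained from $F_S$ by setting $\xi_i=0$ for all $i\in A$. Put $\Gamma_0=\Gamma(F_0,z)$ and $Y=\sum_{i\in A}b_iV_i$. Then $\Gamma_0$ and $Y$ are independent. For every $S'$ that agrees with $S$ outside $A$,
$$\operatorname{osc}(F_S-F_0)\le kY,\qquad\operatorname{osc}(F_{S'}-F_0)\le2k+kY.$$

On $E$, some such $S'$ has $\Gamma(F_{S'},z)\le k$, so (1) gives $\Gamma_0\le3k+kY$. If $\Gamma\ge0$, then (1) also gives $\Gamma_0\ge-kY$. Consequently,
$$\Pr[E\text{ and }\Gamma\ge0]\le\Pr\big[|\Gamma_0|\le3k+kY\big]=\mathbb E\,\psi(|\Gamma_0|).$$

The event $Y=0$ has probability $(1-\frac1{2k})^k\ge\frac12$ and is independent of $\Gamma_0$. On this event $\Gamma=\Gamma_0$. Hence $\mathbb E\,\psi(|\Gamma_0|)\le2\,\mathbb E\,\psi(|\Gamma|)$, and Lemma A.2 completes the proof. $\blacksquare$

**Lemma A.4 (Near ties imply noise fitting).** *Let $S=(z_1,\dots,z_n)$ be random and let $\Gamma=\Gamma(F_S,z_{n+1})$. Then $\Pr[kV>|\Gamma|+1]\le4\kappa$.*

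*Proof.* The pairs $(z_i,\xi_i)$ are exchangeable, and $h^+$ is invariant under permuting them. So $\kappa=-\mathbb E[\xi\,\ell(h^+,z_{n+1})]$, where $\xi=\xi_{n+1}$.

Condition on all the examples and on $\xi_1,\dots,\xi_n$. Let $\phi(u)$ be the value of $\ell(h^+,z_{n+1})$ when $\xi=u$. In that case $\Gamma(F^+,z_{n+1})=\Gamma+1+u$. Thus $\phi(u)=1$ for $u<-\Gamma-1$ and $\phi(u)=0$ for $u>-\Gamma-1$. In particular $\phi$ is nonincreasing, and $\phi(-u)-\phi(u)=1$ whenever $u>|\Gamma|+1$.

The weight $\xi$ is symmetric. It is nonzero with probability $\frac1{2k}$, and then $|\xi|$ is distributed as $kV\ge k$. Hence
$$-\mathbb E[\xi\,\phi(\xi)]=\tfrac12\,\mathbb E\Big[|\xi|\big(\phi(-|\xi|)-\phi(|\xi|)\big)\Big]\ge\frac12\cdot\frac1{2k}\cdot k\cdot\Pr\big[kV>|\Gamma|+1\big].$$
Taking expectations over the conditioning proves the lemma. $\blacksquare$

*Proof of Lemma A.1.* Every $S'\in B_\eta(S)$ agrees with $S$ outside some set of $k$ positions. The bound in Lemma A.3 does not depend on this set, so it bounds the supremum in Definition 2.1. Average it over $S$ and $z$. The first term is at most $\mathbb E\,L_D(\hat h)$, because $\Gamma<0$ forces $\hat h$ to err on $z$. The second term is at most $C\kappa$ by Lemma A.4. $\blacksquare$

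### A.2 Noise Fitting in VC Classes

For $m\ge0$ and $a\in(0,1]$, let
$$\Psi(m,a)=\frac da\,\ln\Big(e+\frac{ma^2}d\Big).$$
This function is at least $1$, and it is increasing and concave in $m$.

We use Haussler's packing theorem [13] in the following form. If $\mathcal A\subseteq\{0,1\}^m$ has VC dimension at most $d$ and $s>0$, then some $\mathcal N\subseteq\mathcal A$ with $\ln|\mathcal N|\le Cd\ln(e+m/s)$ has an element within Hamming distance $s$ of every element of $\mathcal A$. We also use Sauer's lemma, which gives $\ln|\mathcal A|\le Cd\ln(e+m/d)$.

**Lemma A.5.** *Let $K\ge1$, and let $\zeta_1,\dots,\zeta_m$ be independent with $\mathbb Ee^{\lambda\zeta_i}\le e^{K\lambda^2}$ for $|\lambda|\le1/K$. If $\mathcal A\subseteq\{0,1\}^m$ has VC dimension at most $d$ and $a\in(0,1]$, then*
$$\mathbb E\max_{v\in\mathcal A}\big(\langle\zeta,v\rangle-a\|v\|_1\big)\le CK\,\Psi(m,a).$$

*Proof.* We repeatedly use the inequality $\mathbb E\max_iX_i\le\lambda^{-1}\ln\sum_i\mathbb Ee^{\lambda X_i}$.

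Let $r_j=4^{-j}d/a^2$, and let $J\ge0$ be the first index with $r_J\le d$. Then $2^ja\le2$ for all $j\le J$. For $j\le J$, let $\pi_jv$ be a point nearest to $v$ in a net $\mathcal N_j$ of radius $r_j$ as above. Put $\pi_{J+1}v=v$. Then
$$\langle\zeta,v\rangle-a\|v\|_1\le\big(\langle\zeta,\pi_0v\rangle-a\|\pi_0v\|_1\big)+ar_0+\sum_{j=0}^J\langle\zeta,\pi_{j+1}v-\pi_jv\rangle.$$

For each fixed $v$, the first term has exponential moment at most $1$ at $\lambda=a/K$. Its expected maximum is therefore at most $(K/a)\ln|\mathcal N_0|\le CK\Psi(m,a)$. Also $ar_0=d/a\le\Psi(m,a)$.

The vector $\pi_{j+1}v-\pi_jv$ lies in $\{-1,0,1\}^m$ and has at most $2r_j$ nonzero entries. The logarithm of the number of such vectors is at most $C(j+1)\,d\ln(e+ma^2/d)$. For $j=J$ this uses Sauer's lemma and $r_J\le d$. Taking $\lambda=2^ja/(2K)\le1/K$, the expected maximum of the $j$-th summand is at most
$$CK(j+1)2^{-j}\,\Psi(m,a)+2^{-j}d/a.$$
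Summing over $j$ proves the lemma. $\blacksquare$

**Lemma A.6.** *Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, and let $N(f)=\sum_{i\le m}f(z_i)$ for i.i.d. $z_i$. For $a\in(0,1]$, both*
$$\mathbb E\sup_f\big[N(f)-(1+a)\,\mathbb EN(f)\big]\quad\text{and}\quad\mathbb E\sup_f\big[(1-a)\,\mathbb EN(f)-N(f)\big]$$
*are at most $C\Psi(m,a)$.*

*Proof.* Let $b=a/3$. Then
$$(1-b)\big[N-(1+a)\mathbb EN\big]\le(1-b)N-(1+b)\mathbb EN,$$
$$(1+b)\big[(1-a)\mathbb EN-N\big]\le(1-b)\mathbb EN-(1+b)N.$$
Let $N'$ be defined from an independent copy $z'_1,\dots,z'_m$ of the sample. By Jensen's inequality, the expected supremum of either right-hand side is at most $\mathbb E\sup_f[N-N'-b(N+N')]$.

Swapping each pair $z_i,z_i'$ at random leaves $N+N'$ unchanged and introduces independent uniform signs $\zeta_i$ into $N-N'$. So the last expression is at most $2\,\mathbb E\sup_f[\sum_i\zeta_if(z_i)-bN(f)]$. By Lemma A.5, this is at most $C\Psi(m,b)\le3C\Psi(m,a)$. $\blacksquare$

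All three positive results follow from the next statement.

**Proposition A.7.** *Fix $h^*\in\mathcal H$ and $a\in(0,1]$. Let*
$$\Delta(h)=L_D(h)-L_D(h^*),\qquad\rho(h)=\Pr[h(x)\ne h^*(x)],$$
$$\omega=\sup_{h\in\mathcal H}\big(a\rho(h)-\Delta(h)/4\big),\qquad Q=\frac\delta a\ln\Big(e+\frac{a^2}\delta\Big).$$
*Then $\varepsilon^{\mathsf{Adv}}_n(\mathsf{CFM}\mid D,\eta)\le L_D(h^*)+C(Q+\omega)$.*

*Proof.* Note that $\omega\ge0$. Let $g_h=\ell(h,\cdot)-\ell(h^*,\cdot)$, so that $|g_h(z)|=1[h(x)\ne h^*(x)]$. For $r\in\{n,n+1\}$, define
$$G=\sup_h\Big[\Delta(h)-\frac1r\sum_{i\le r}g_h(z_i)-a\rho(h)\Big],\qquad U=\sup_h\Big[-\frac1r\sum_{i\le r}\xi_i\,g_h(z_i)-a\rho(h)\Big].$$
We first show that $\mathbb EG\le CQ$ and $\mathbb EU\le CQ$.

**The sampling term.** Split $g_h$ into its positive and negative parts. As $h$ varies, each part ranges over a $\{0,1\}$-valued class of VC dimension at most $d$, and the means of the two parts add up to $\rho(h)$. The two bounds of Lemma A.6 give $\mathbb EG\le C\Psi(r,a)/r$. This is at most $CQ$, since $d/r\le\delta$ and $u\ln(e+a^2/u)$ is increasing in $u$.

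**The noise term.** Let $I=\{i\le r:b_i=1\}$, $m=|I|$ and $\bar m=\mathbb Em=\frac r{2k}\le\frac1\eta$. For $i\in I$, let
$$\zeta_i=-s_iV_i\,\big(1-2\ell(h^*,z_i)\big),$$
so that $-\xi_ig_h(z_i)=k\,\zeta_i|g_h(z_i)|$. Given $I$ and the examples, the $\zeta_i$ are independent and symmetric, and $|\zeta_i|$ is distributed as $V$. Since $\mathbb Ee^{V/2}<\infty$, they satisfy the hypothesis of Lemma A.5 with a universal $K$.

Writing $N(h)=\sum_{i\in I}|g_h(z_i)|$, we have
$$\frac rk\,U\le\sup_h\Big[\sum_{i\in I}\zeta_i|g_h(z_i)|-aN(h)\Big]+a\sup_h\Big[N(h)-\tfrac32m\rho(h)\Big]+\big(\tfrac32m-2\bar m\big)_+.$$
We bound the three terms in turn.

- Given $I$, the first has expectation at most $C\Psi(m,a)$, by Lemma A.5.
- Given $I$, the second has expectation at most $Cad\ln(e+m/d)$, by Lemma A.6. This is also at most $C\Psi(m,a)$, because $\ln(e+m/d)\le\ln(e+ma^2/d)+2\ln(1/a)$ and $2a^2\ln(1/a)\le1$.
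- The third equals $\frac32(m-\bar m-\bar m/3)_+$. Since $(u-w)_+\le u^2/(4w)$ for $w>0$, and $\operatorname{Var}m\le\bar m$, its expectation is at most $9/8$.

By concavity of $\Psi$, and since $k/r\le\eta$, we obtain $\mathbb EU\le C\eta\,\Psi(1/\eta,a)=CQ$.

**Conclusion.** Let $h$ minimize the perturbed objective on the first $r$ examples. Comparing it with $h^*$ gives $\sum_{i\le r}(1+\xi_i)g_h(z_i)\le0$. Therefore
$$\Delta(h)\le G+U+2a\rho(h)\le G+U+2\omega+\Delta(h)/2,$$
and so $\mathbb E\Delta(h)\le C(Q+\omega)$.

For $r=n$, this says that $\mathbb E\,L_D(\hat h)\le L_D(h^*)+C(Q+\omega)$. For $r=n+1$, use $\mathbb E[\xi_i\,\ell(h^*,z_i)]=0$ to get
$$\kappa\le\mathbb E\big[U+a\rho(h^+)\big]\le\mathbb EU+\omega+\mathbb E\Delta(h^+)/4\le C(Q+\omega).$$
Lemma A.1 completes the proof. $\blacksquare$

*Proof of Theorems 3.1 and 4.1.* Let $\tau=\mathsf{OPT}$ and $a\le1/4$. Since $\rho(h)\le\Delta(h)+2L_D(h^*)$ and $\Delta(h)\ge\tau-L_D(h^*)$,
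$$\omega\le2aL_D(h^*)+\big(L_D(h^*)-\tau\big)/4.$$
Letting $L_D(h^*)\to\tau$ in Proposition A.7, the adversarial risk is at most
$$\tau+C\Big(a\tau+\frac\delta a\ln\Big(e+\frac{a^2}\delta\Big)\Big).$$

If $\tau\le\delta\Lambda(\delta)$, take $a=1/4$. The regret is then at most $C\delta\Lambda(\delta)$. This includes Theorem 3.1.

Otherwise $\tau\ge\delta$, so $\tau>\delta\Lambda(\tau)$, and we may take $a=\frac14\sqrt{\delta\Lambda(\tau)/\tau}$. Since $\Lambda(\tau)\le1/\tau$, we have $\ln(e+a^2/\delta)\le\ln(e+\tau^{-2})\le2\Lambda(\tau)$. The regret is then at most $C\sqrt{\tau\delta\Lambda(\tau)}$. $\blacksquare$

*Proof of Theorem 4.2.* For every $a\le1$ we have $Q\le2\delta\Lambda(\delta)/a$. If $\alpha=1$, take $a=1/(4\beta)$, which makes $\omega=0$. If $\alpha<1$, then
$$\omega\le\sup_{u\ge0}\big(a\beta u^\alpha-u/4\big)=O_{\alpha,\beta}\big(a^{1/(1-\alpha)}\big),$$
and we take $a=(\delta\Lambda(\delta))^{(1-\alpha)/(2-\alpha)}$. In both cases Proposition A.7 gives the claim. $\blacksquare$

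## B Proofs of Theorem 3.2 and Proposition 3.3 (Realizable Case – Impossibility Results)

The hard distribution will be uniform on a random list of $O(1/\eta)$ examples. However large $n$ is, the adversary can then usually erase the test point's entry from the sample.

Fix a distribution $P$ over examples and an integer $m$. Draw $T=(t_1,\dots,t_m)\sim P^m$, and let $D_T$ be its empirical distribution. Generate $S\sim D_T^n$ as $(t_{i_1},\dots,t_{i_n})$, where $i_1,\dots,i_n$ are independent and uniform in $[m]$. Let $W$ be the set of indices that occur more than $\eta n$ times among $i_1,\dots,i_n$. Then $|W|\le1/\eta$, and $W$ is independent of $T$.

**Lemma B.1 (Erasing the test point).** *For every learner,*
$$\mathbb E_T\,\varepsilon^{\mathsf{Adv}}_n(\mathsf{Lrn}\mid D_T,\eta)\ge\mathbb E\Big[\Big(1-\frac{|W|}m\Big)L_P(\mathsf{Lrn}(S))+\frac1m\sum_{i\in W}\ell(\mathsf{Lrn}(S),t_i)\Big].$$

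*Proof.* Let the test example be $t_{i_0}$, for a further independent uniform index $i_0$. If $i_0\in W$, set $S'=S$. This case contributes the second term.

If $i_0\notin W$, draw a fresh $t'\sim P$, and form $S'$ by putting $t'$ in every position $j$ with $i_j=i_0$. Then $S'\in B_\eta(S)$. Given all the indices, $S'$ has the same law as $S$ and is independent of $t_{i_0}\sim P$. This case contributes the first term.

In both cases $S'$ is independent of the learner's coins. So its average loss is a lower bound on the expected supremum in Definition 2.1. $\blacksquare$

**Definition B.2.** An $r\times N$ *hollow array* for $\mathcal H$ is a collection of examples $(e_{g,j})_{g\in[r],j\in[N]}$ with two properties:

- Every $h\in\mathcal H$ errs on at least one example in each row.
- For every $\sigma\in[N]^r$, some $h\in\mathcal H$ errs on $e_{1,\sigma_1},\dots,e_{r,\sigma_r}$ and nowhere else in the array.

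A hollow star is a hollow array with one row.

Multinomial counts $X_1,X_2,\dots$ are negatively associated [18]. In particular, for any set of cells and any threshold $u$,
$$\Pr[X_j>u\text{ for all }j]\le\prod_j\Pr[X_j>u].\tag2$$

**Lemma B.3.** *Suppose that $\mathcal H$ has an $r\times(M+1)$ hollow array, with $M\ge2$ and $r\eta M\ln M\ge6$. For every $n$, every proper learner has adversarial risk at least $1/(8M)$ on some realizable distribution.*

*Proof.* Draw $\sigma\in[M+1]^r$ uniformly, and let $P_\sigma$ be uniform on the $rM$ examples $e_{g,j}$ with $j\ne\sigma_g$. Let $m=\lceil2/\eta\rceil\le3/\eta$ and $T\sim P_\sigma^m$. Then $D_T$ is always realizable, and $|W|\le m/2$.

A given example in the support of $P_\sigma$ is missing from $T$ with probability
$$\Big(1-\frac1{rM}\Big)^m\ge e^{-2m/(rM)}\ge\frac1M.$$
Fix a row $g$. By (2), with probability at least $1-(1-1/M)^M\ge1/2$, this row has a missing example besides $e_{g,\sigma_g}$.

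Now condition on $T$, the indices and the learner's coins. This fixes the output, which errs on some example $e_{g,j_g}$ of row $g$. Under this conditioning, $\sigma_g$ is uniform on the missing entries of row $g$. Hence, overall, $\Pr[j_g\ne\sigma_g]\ge1/4$.

Summing over the rows gives $\mathbb E\,L_{P_\sigma}(\mathsf{Lrn}(S))\ge1/(4M)$. By Lemma B.1, the adversarial risk on $D_T$, averaged over $\sigma$ and $T$, is at least $1/(8M)$. $\blacksquare$

*Proof of Proposition 3.3.* Apply Lemma B.3 with $r=1$. The risk is at least $\frac1{8M}=\frac{\eta\ln M}{48}$, and $\ln(1/\eta)\le2\ln M$. $\blacksquare$

*Proof of Theorem 3.2.* Let $\mathcal X$ be the disjoint union of the grids $\mathcal X_N=[d]\times[N]$, for $N\ge2$. For each $N$ and each $\sigma\in[N]^d$, let $h_{N,\sigma}$ equal $1[j=\sigma_g]$ at $(g,j)\in\mathcal X_N$, and equal $1$ outside $\mathcal X_N$. Let $\mathcal H_d$ consist of all these hypotheses. For every $N$, the points of $\mathcal X_N$ with label $0$ form a $d\times N$ hollow array.

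We check that the VC dimension is $d$. A column of any grid is shattered. Conversely, a shattered set admits the all-zero labeling, so it lies in one grid. If it had $d+1\ge3$ points, two of them would share a row. No hypothesis labels these two points $1$ while labeling a third point of the same grid $0$.

Let $M=\lceil12/(\delta\Lambda(\delta))\rceil\le13/(\delta\Lambda(\delta))$. Since $\Lambda(\delta)\le\sqrt{e/\delta}$, we have $M\ge\sqrt{e/\delta}$, and so $\ln M\ge\Lambda(\delta)/2$. Thus $\delta M\ln M\ge6$. Lemma B.3 with $r=d$ gives risk at least $\delta\Lambda(\delta)/104$. $\blacksquare$

## C Proof of Theorem 4.3 (Agnostic Case – Impossibility Result)

We use the reverse Chernoff bound of Klein and Young [20]. Let $X$ be binomial with success probability at most $1/2$ and mean $\mu$. If $0<\gamma\le1/2$ and $\gamma^2\mu\ge3$, then
$$\Pr[X\le(1-\gamma)\mu]\ge e^{-9\gamma^2\mu}.\tag3$$

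*Proof of Theorem 4.3.* Theorem 3.2 provides a distribution with $\mathsf{OPT}=0$ and regret at least $c\,\delta\Lambda(\delta)$. If $\tau\le\delta\Lambda(\delta)$, then $\tau\Lambda(\tau)\le\delta\Lambda(\delta)^2$. So $R(\tau,\delta)\le2\delta\Lambda(\delta)$, and we are done.

Assume from now on that $\tau>\delta\Lambda(\delta)$. It suffices to find a distribution with $\mathsf{OPT}\le\tau$ and regret at least $c\sqrt{\tau\delta\Lambda(\tau)}$, since we may then use the worse of the two distributions. Set
$$N_0=\lceil e^{27}\rceil,\qquad N=\max\{N_0,\lceil1/\tau\rceil\},\qquad m=\lceil28N_0/\eta\rceil,\qquad\mu=\frac m{dN}.$$
Then $N\le N_0/\tau$ and $\ln N\le28\Lambda(\tau)\le28\Lambda(\delta)$. Hence $N\ln N\le28N_0/\delta$, which gives $\mu\ge\ln N$.

Let $P$ be uniform on the $d\times N$ hollow array of $\mathcal H_d$, let $T\sim P^m$, and write
$$\theta=\sqrt{\frac{d\ln N}{mN}}.$$
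We show that on $D_T$ the optimal error is noticeably below $1/N$, while the learner's risk is not.

**The optimal error.** Let $X_{g,j}$ count the occurrences of $e_{g,j}$ in $T$, and let $\bar X_g=\frac1N\sum_jX_{g,j}$. For every $T$,
$$\mathsf{OPT}(D_T)=\frac1m\sum_g\min_jX_{g,j}\le\frac1m\sum_g\bar X_g=\frac1N\le\tau.$$

Let $u=\frac13\sqrt{\mu\ln N}$. Inequality (3) applies with $\gamma=u/\mu$ and gives $\Pr[X_{g,j}\le\mu-u]\ge1/N$. By (2), $\min_jX_{g,j}\le\mu-u$ with probability at least $1-1/e$.

The variable $\bar X_g$ has mean $\mu$ and variance at most $\mu/N$. By Chebyshev's inequality, $\bar X_g<\mu-u/2$ with probability at most $36/(N\ln N)<0.1$. So the nonnegative variable $\bar X_g-\min_jX_{g,j}$ is at least $u/2$ with probability at least $1/2$. Summing over the rows,
$$\mathbb E_T\,\mathsf{OPT}(D_T)\le\frac1N-\frac{du}{4m}=\frac1N-\frac\theta{12}.\tag4$$

**The learner's risk.** Every $h\in\mathcal H_d$ errs on a set $\{e_{g,\sigma_g}:g\in[d]\}$ for some $\sigma\in[N]^d$. In particular $L_P(h)\ge1/N$.

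Condition on $W$, and let $w=|W|$. For each $\sigma$, let $Z_\sigma$ be the number of $i\in W$ for which $t_i$ lies in this set. Then $Z_\sigma$ is binomial with mean $w/N$, so
$$\mathbb E\,e^{\lambda(w/N-Z_\sigma)}\le e^{\lambda^2w/(2N)}\qquad\text{for all }\lambda\ge0.$$
There are $N^d$ choices of $\sigma$. The exponential moment bound for maxima therefore gives
$$\mathbb E\min_{h\in\mathcal H_d}\sum_{i\in W}\ell(h,t_i)\ge\mathbb E\min_\sigma Z_\sigma\ge\frac wN-\sqrt{\frac{2wd\ln N}N}.$$
Finally, $2w/m\le1/(14N_0)\le24^{-2}$. Since the learner is proper, Lemma B.1 yields
$$\mathbb E_T\,\varepsilon^{\mathsf{Adv}}_n(\mathsf{Lrn}\mid D_T,\eta)\ge\frac1N-\frac\theta{24}.\tag5$$

By (4) and (5), the regret on $D_T$ is at least $\theta/24$ for some $T$. We have $m\le C/\eta$, $N\le C/\tau$ and $\ln N\ge\Lambda(\tau)/2$. Hence $\theta\ge c\sqrt{\tau\delta\Lambda(\tau)}$, which completes the proof. $\blacksquare$
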